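# The Laws of Gaussian Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equations built from Gaussian belief functions by combination and marginalization are studied, with labels formed from arbitrary subspaces by sum and intersection. An equation is shown to hold in all finite dimensions exactly when an explicit linear system is solvable, so such laws can be recognized in polynomial time. The laws in one subspace follow from the Shafer-Shenoy axioms and the rule that self-combination commutes with marginalization. With two subspaces, there is for every n ≥ 2 a law in n belief functions that cannot be derived equationally from all the laws in fewer.

## 1. INTRODUCTION

Dempster (1990) introduced Gaussian belief functions in order to view the Kalman filter as a join-tree computation. Liu (1995) justified that computation by verifying the axioms of Shenoy and Shafer (1990), in a setting where a label may be any subspace of the variable space. These axioms are equations, and each allows one computation to be replaced by another whatever the evidence may be. It is natural to ask what other replacements are allowed.

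There are more than the axioms suggest. Write cφ for the combination of c copies of φ. We will see that every Gaussian belief function φ and any two subspaces L and M satisfy

3(φ↓L) ⊕ 3((φ ⊕ φ↓M)↓L) = (6φ ⊕ (2φ ⊕ φ↓L)↓M)↓L.  (1)

This article determines all such laws and shows that no axioms in a bounded number of belief functions generate them.

The closest earlier results are of two kinds. Stein et al. (2024) and Booth et al. (2024) give complete calculi for Gaussian diagrams with numerical entries. Their completeness theorems compare particular Gaussians and do not cover equations with letters for unknown Gaussians or subspaces. Hutchinson and Czédli (1978) decide the identities of subspace lattices. This is the special case φ↓p = φ↓p′ of our problem, in which nothing is combined.

Several of our tools are borrowed. Lemma 3 adapts the equivalence argument for weighted automata (Schützenberger 1961) and the idea of recovering a collection of subspaces from a series expansion of its response (Milton 2015). Lemma 4 is the generic-element construction behind the Hutchinson-Czédli test. Matrices with unit row and column sums and entries of either sign characterize graphs with equal walk counts (Dell et al. 2018; Grohe et al. 2022), and they play a similar part here. Equation (1) is modeled on the equivalence between the electrical networks of Foster (1924) and Cauer (1926).

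Section 2 represents an expression as a least-squares problem. Section 3 introduces transfer matrices. Section 4 uses them to characterize the laws and to decide them. Section 5 lists the laws in one subspace and extends (1) to a family of laws in two. Section 6 proves that no member of this family follows from laws in fewer belief functions.

## 2. REPRESENTATION OF EXPRESSIONS IN CONFIGURATION SPACE

Let U be a finite dimensional real space of variables, and let S be its dual, the configuration space. A Gaussian belief function is a quintuplet (C, B, L, π, E). Here C ⊆ B ⊆ L are subspaces of U, the covariance π is a positive semidefinite form on B with null space C, and the expectation E is a linear functional on B.

Choose a basis V₁, …, V_b of B whose first c members span C and whose other members are π-orthonormal. The *potential* of the belief function is

f(x) = Σ_{i>c} (x(V_i) − E(V_i))² if x agrees with E on C, and f(x) = ∞ otherwise.

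It does not depend on the basis, and it determines C, B, π and E. Equivalently, f(x) = q(x − μ, x − μ) on an affine subspace μ + K of S and f = ∞ elsewhere, where q is a positive semidefinite form on K.

Dempster's rule ⊕ adds potentials, up to an additive constant (Liu 1995, Theorem 4). The sum is identically ∞ when the certainties contradict each other, and we admit this as one further value.

The marginal φ↓M intersects C and B with M and restricts π and E. Its potential is

x ↦ min { f(x + z) : z ∈ M^⊥ },  (2)

where M^⊥ ⊆ S is the annihilator of M. To see this, choose the basis above to contain a basis of B ∩ M. The remaining V_i are independent modulo M, so z can give them any values.

A *label* is a formula built from *subspace letters* M₁, M₂, … by + and ∩. An *expression* is a formula built from *belief letters* φ₁, φ₂, … by ⊕ and by marginalization ↓p on labels p. An equation s = t between expressions is a *law* if its sides have the same potential for every U and all values of the letters.

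This is the domain-free convention (Kohlas 2003), in which L is not recorded. Labeled equations are covered too. A belief function with prescribed label L is written φ↓L, and two labels p and p′ always agree exactly when φ↓p = φ↓p′ is a law. The Shafer-Shenoy axioms now say that ⊕ is commutative and associative and that

(φ↓L)↓M = φ↓(L ∩ M),  (φ↓L ⊕ ψ)↓L = φ↓L ⊕ ψ↓L.  (3)

The values of the subspace letters are described by an *arrangement* 𝒩 = (S; N₁, …, N_k), where N_j = M_j^⊥. The annihilator N(p) of a label p is given by

N(M_j) = N_j,  N(p ∩ p′) = N(p) + N(p′),  N(p + p′) = N(p) ∩ N(p′).

Regard an expression t as a tree with its root at the top. Let I be its set of leaves, and let leaf i carry the letter φ_{a(i)}. We give ℝ^I its usual inner product. We write **1** for the vector of ones and D_a for the coordinate projection onto the leaves carrying φ_a.

By a *node* we always mean a marginalization. A node v has a label p(v), and **1**_v denotes the indicator of the leaves below it. In S^I = ℝ^I ⊗ S, put

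W_t(𝒩) = Σ_v **1**_v ⊗ N(p(v)).

**Lemma 1.** If φ_a has potential f_a, then the potential of t is, up to a finite additive constant,

F_t(x) = min { Σ_i f_{a(i)}(x + w_i) : w ∈ W_t }.  (4)

*Proof:* We have W_{t⊕t′} = W_t × W_{t′} and W_{t↓p} = W_t + **1** ⊗ N(p). Use (2) and induction on t. Finite minima are attained, since they are minima of nonnegative quadratic functions on affine spaces. ∎

## 3. LAWS IN TERMS OF TRANSFER MATRICES

Consider two expressions s and t. Unprimed symbols will refer to s and primed symbols to t. A real matrix T: ℝ^I → ℝ^{I′} also acts on S^I, as T ⊗ Id. We call T a *transfer matrix from s to t at 𝒩* if

- (T1) TD_a = D′_aT for every a;
- (T2) T**1** = **1** and Tᵀ**1** = **1**;
- (T3) TW_s(𝒩) ⊆ W_t(𝒩) and TᵀW_t(𝒩) ⊆ W_s(𝒩).

Thus T links only leaves with the same letter, and its rows and columns sum to one. Its entries may be negative. Note that Tᵀ is a transfer matrix from t to s.

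**Lemma 2.** If there is a transfer matrix at 𝒩, then F_s = F_t at 𝒩 for all Gaussian belief functions.

*Proof:* Let f_a be given by μ_a, K_a and q_a. Put

μ = (μ_{a(i)})_i,  K = Π_i K_{a(i)},  Q(r, r̃) = Σ_i q_{a(i)}(r_i, r̃_i).

By (T1) and (T2), we have Tμ = μ′, Tᵀμ′ = μ, TK ⊆ K′ and TᵀK′ ⊆ K. Also Q′(Tr, r′) = Q(r, Tᵀr′) for r ∈ K and r′ ∈ K′.

Fix x. Then F_s(x) is the minimum of Q(r, r) on the affine space

Z = (**1** ⊗ x − μ + W_s) ∩ K,

and likewise for t. By (T3), TZ ⊆ Z′ and TᵀZ′ ⊆ Z. If one of these spaces is empty, so is the other, and both values are ∞.

Otherwise let r be a minimizer in Z. This means that Q(r, r₁ − r₂) = 0 for all r₁, r₂ ∈ Z. For r′₁, r′₂ ∈ Z′ we obtain

Q′(Tr, r′₁ − r′₂) = Q(r, Tᵀr′₁ − Tᵀr′₂) = 0,

so Tr is a minimizer in Z′. Since TᵀTr ∈ Z,

F_t(x) = Q′(Tr, Tr) = Q(r, TᵀTr) = Q(r, r) = F_s(x). ∎

For the converse we take several copies of the configuration space. Let ν = |I| + |I′|, and let G = ℝ^{ν+1} have orthonormal basis g₀, …, g_ν. Write 𝒩 ⊗ G for the arrangement (S ⊗ G; N₁ ⊗ G, …, N_k ⊗ G). Call a belief function *regular* if C = 0, B = U and E = 0. The regular potentials are the positive definite quadratic forms.

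**Lemma 3.** Suppose that N₁ + … + N_k ≠ S and that s = t holds at 𝒩 ⊗ G for all regular belief functions. Then there is a transfer matrix at 𝒩.

*Proof:* Give S an inner product and an orthonormal basis e₀, e₁, …, with e₀ orthogonal to every N_j. Write the orthogonal projection onto W_s(𝒩) as

P = Σ_{α,β} P_{αβ} ⊗ e_αe_βᵀ,

where P_{αβ} acts on ℝ^I and P_{αβ}ᵀ = P_{βα}. The projection onto W_s(𝒩 ⊗ G) = W_s(𝒩) ⊗ G is P ⊗ Id, which we also call P.

Let H_a be symmetric operators on S ⊗ G, and put H = Σ_a D_a ⊗ H_a. For small ε, the potentials f_a(x) = ⟨x, (Id − εH_a)x⟩ are regular. Both F_s and F_t vanish at 0, so the hypothesis gives F_s = F_t.

Take x = e₀ ⊗ g and y = **1** ⊗ x. Then Py = 0, and completing the square in (4) gives

F_s(x) = ⟨y, y⟩ − ε⟨y, Hy⟩ − ε²⟨PHy, (Id − εPHP)⁻¹PHy⟩
   = ⟨y, y⟩ − Σ_{n≥1} εⁿ ⟨y, H(PH)ⁿ⁻¹y⟩.

Compare coefficients and polarize in g. For 1 ≤ n ≤ ν, the number

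⟨**1** ⊗ e₀ ⊗ g₀, H(PH)ⁿ⁻¹(**1** ⊗ e₀ ⊗ g_n)⟩  (5)

is therefore the same for s and t.

Now choose any letters a₁, …, a_n and any indices α_l, β_l for 1 ≤ l < n. Set β₀ = α_n = 0, and take

J_l = e_{β_{l−1}}e_{α_l}ᵀ ⊗ g_{l−1}g_lᵀ,  H_a = Σ_{l: a_l = a} (J_l + J_lᵀ).

Each factor H moves the index of g by one. In (5) the index must go from n to 0 in n moves, so only the term using J₁, …, J_n in that order survives. Hence (5) equals

⟨**1**, D_{a₁}P_{α₁β₁}D_{a₂} ⋯ P_{α_{n−1}β_{n−1}}D_{a_n}**1**⟩.

The D_a are mutually orthogonal projections with sum Id. It follows that

⟨**1**, ω**1**⟩ = ⟨**1**, ω′**1**⟩  (6)

for every word ω of length less than ν in the D_a and P_{αβ}, where ω′ is the corresponding word for t.

Consider the span of the pairs (ω**1**, ω′**1**) ∈ ℝ^ν over words of length at most l. It has dimension one for l = 0, and once it fails to grow with l it stays constant. Words of length less than ν thus give the whole span, and (6) holds for all words.

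The transpose of a word is a word. By (6), the vectors ω**1** have the same inner products as the vectors ω′**1**. So T(ω**1**) = ω′**1** defines an isometry between their spans. Extend T by zero on the orthogonal complement, which is also invariant under all words. Then T satisfies (T1) and (T2), and TP_{αβ} = P′_{αβ}T. Hence TP = P′T. This equation and its transpose give (T3). ∎

## 4. LAWS AS LINEAR SYSTEMS

So far the matrix may depend on the arrangement. To remove this dependence we construct test arrangements. A *morphism* of arrangements is a linear map that carries each N_j into the corresponding subspace. By induction it does the same for each N(p), and hence for each W_t.

**Lemma 4.** For each label p there are an arrangement 𝒩_p and a vector z_p in its subspace N(p) with the following property. For any arrangement 𝒩 and any z in its subspace N(p), some morphism 𝒩_p → 𝒩 sends z_p to z. The dimension of 𝒩_p is at most the number of occurrences of letters in p.

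*Proof:* For p = M_j, take S = N_j = ℝ and z_p = 1, with the other subspaces zero.

For p ∩ p′, take the direct sum of 𝒩_p and 𝒩_{p′} and the vector (z_p, z_{p′}). Given z ∈ N(p) + N(p′), split it into two summands and add their morphisms.

For p + p′, divide that direct sum by the span of (z_p, −z_{p′}), and take the images of the subspaces. The required vector is the common image of z_p and z_{p′}. Given z ∈ N(p) ∩ N(p′), the sum of its two morphisms vanishes on (z_p, −z_{p′}) and so passes to the quotient. ∎

**Theorem 1.** Let σ be the number of occurrences of letters of either kind in s = t. The following are equivalent.

(a) The equation is a law.

(b) It holds for all subspaces and all regular belief functions whenever dim U ≤ (σ + 1)².

(c) Some matrix T satisfies (T1), (T2) and

(T**1**_v) ⊗ z_{p(v)} ∈ W_t(𝒩_{p(v)}) for each node v of s,
(Tᵀ**1**_v) ⊗ z_{p(v)} ∈ W_s(𝒩_{p(v)}) for each node v of t.  (7)

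(d) One matrix T is a transfer matrix at every arrangement.

*Proof:* Clearly (a) implies (b). Assume (b). Let 𝒩 be the direct sum of the 𝒩_{p(v)} over all nodes of s and t, together with one line on which every N_j is zero. Then 𝒩 ⊗ G has dimension at most (σ + 1)², and Lemma 3 gives a transfer matrix at 𝒩. Apply (T3) to **1**_v ⊗ z_{p(v)} and project onto the summand 𝒩_{p(v)}. The projection is a morphism, so we obtain (7).

Assume (c). In any arrangement, W_s is spanned by the vectors **1**_v ⊗ z with z ∈ N(p(v)). Applying the morphism of Lemma 4 to (7) gives (T**1**_v) ⊗ z ∈ W_t. The same argument applies to Tᵀ, so (d) holds. Finally, (d) implies (a) by Lemmas 1 and 2. ∎

**Theorem 2.** Whether an equation, written out in full, is a law can be decided in deterministic polynomial time.

*Proof:* Let a label p have d occurrences of letters. The proof of Lemma 4 presents 𝒩_p as ℝ^d modulo fewer than d vectors with entries 0, ±1. Each N_j is the image of a coordinate subspace, and z_p is represented by a vector of zeros and ones.

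The first condition in (7) asks for vectors y_w ∈ N(p(w)) in 𝒩_{p(v)}, one for each node w of t, such that

(T**1**_v)_i z_{p(v)} = Σ_{w above i} y_w for every leaf i of t.

Membership in N(p(w)) unfolds along the label. For a sum of subspaces, introduce two unknown summands. For an intersection, impose both memberships. For N_j, introduce unknown coefficients of its generators. Each equality in the quotient becomes an equality in ℝ^d after adding unknown multiples of the vectors divided out.

Thus (c) is a linear system of polynomial size with coefficients 0, ±1. Its solvability can be decided in polynomial time (Edmonds 1967). ∎

It matters here that the dimension and the subspaces are arbitrary. If dim U = 1, or if the subspace letters range over coordinate subspaces only, then φ↓p = φ↓p′ expresses the equivalence of two monotone Boolean formulas. That problem is coNP-complete (Bloniarz et al. 1984).

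From now on, a transfer matrix with no arrangement specified means one as in (d).

## 5. LAWS IN ONE AND TWO SUBSPACES

Call an expression *simple* if each of its labels is a single letter. A node labeled M_j is a *j-node*. Its *block* consists of the leaves for which it is the nearest j-node above. A leaf with no j-node above it is *j-free*.

Let R_j be the span of the vectors **1**_v over the j-nodes. It is also the span of the indicators of their blocks. The orthogonal projection A_j onto R_j therefore averages a function over each of these blocks and sets it to zero on the j-free leaves.

**Lemma 5.** Let s and t be simple, and let T satisfy (T1) and (T2). If TA_j = A′_jT for all j, then T is a transfer matrix. Conversely, these equations hold if T satisfies (T3) at one arrangement in which the N_j are linearly independent lines.

*Proof:* We have W_s = Σ_j R_j ⊗ N_j. The inclusions TR_j ⊆ R′_j and TᵀR′_j ⊆ R_j therefore imply (T3), and they follow from it when the N_j are independent lines. The second inclusion says that T maps the orthogonal complement of R_j into that of R′_j. So the two together say that TA_j = A′_jT. ∎

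Multiplying a potential by a positive integer commutes with (2). This gives the *power laws*

(cφ)↓M = c(φ↓M),  c = 2, 3, ….  (8)

**Theorem 3.** Every law with a single subspace letter M follows from the Shafer-Shenoy axioms and (8), once labels are simplified by M + M = M ∩ M = M.

*Proof:* By (3), nested marginalizations can be removed. Each side becomes a combination of unmarginalized letters and of terms (c₁φ₁ ⊕ … ⊕ c_mφ_m)↓M, where zero coefficients are omitted. By (8), we may assume that each vector c has greatest common divisor one. Put |c| = Σ c_a and A = A₁. Summing over these terms gives, for r ≥ 0,

⟨**1**, AD_{a₁}A ⋯ D_{a_r}A**1**⟩ = Σ_c |c| Π_{l≤r} (c_{a_l}/|c|).

By Theorem 1 and Lemma 5, these numbers agree for the two sides. They are the moments of the measure that puts mass |c| at c/|c| for each term. A finitely supported measure is determined by its moments, and c is determined by c/|c|. So the sides have the same marginalized terms, with multiplicity. The numbers ⟨**1**, D_a**1**⟩ also agree, so the sides have the same unmarginalized letters. ∎

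With two subspaces, new laws appear. Define the *chain*

[u₁, u₂, u₃, …, u_r] = (u₁ ⊕ (u₂ ⊕ (u₃ ⊕ ⋯)↓M₁)↓M₂)↓M₁.

It has r nodes. The l-th node encloses u_l, …, u_r and is labeled M₁ for odd l and M₂ for even l.

Let Φ be the list φ₁, …, φ_n, and let Φ̄ be its reversal. A multiple of a list is taken term by term. Put

s_n = 3[Φ] ⊕ 3[Φ, Φ̄],  t_n = [6Φ, 2Φ̄, Φ].

We call s_n = t_n the n-th *ladder law*. For n = 1 it is (1).

**Theorem 4.** For every n ≥ 1, the equation s_n = t_n is a law.

*Proof:* Each side displays three lists. They divide its leaves into three *runs*, which we number from left to right. Let Λ be the space of functions on the leaves that depend only on the run and the letter. Describe such a function by vectors y₁, …, y_n ∈ ℝ³, where y_a lists its values on φ_a in the three runs. Its squared norm is Σ_a y_aᵀΔy_a, where

Δ = diag(3, 3, 3) for s_n,  Δ′ = diag(6, 2, 1) for t_n.

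In each chain, the block of the l-th node consists of the leaves in positions l and l + 1, or in position l alone if it is the last. Hence Λ is invariant under the D_a and the A_j.

For 0 < a < n, the nodes that join φ_a to φ_{a+1} have l = a, 2n − a or 2n + a. All these have the parity of a. The remaining nodes have l = n, 2n or 3n. It follows that R_j ∩ Λ is the direct sum of the following spaces, over 0 ≤ a ≤ n with a ≡ j (mod 2):

- for 0 < a < n, the functions supported on φ_a and φ_{a+1} with y_a = y_{a+1};
- for a = 0, the functions supported on φ₁ with y₁ ∈ X;
- for a = n, the functions supported on φ_n with y_n ∈ Y.

For s_n, X is spanned by (0, 0, 1), and Y by (1, 0, 0) and (0, 1, 1). For t_n, X′ is spanned by (0, 1, 1), and Y′ by (1, 1, 0) and (0, 0, 1).

Let Γ be the matrix with rows

(½, ½, 0),  (½, −½, 1),  (−1, 1, 1).

Direct calculation gives

ΓᵀΔ′Γ = Δ,  Γ**1** = **1**,  ΓX = X′,  ΓY = Y′.

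Applying Γ to each y_a is therefore an isometry of Λ onto Λ′. It preserves **1**, commutes with the D_a, and carries R_j ∩ Λ onto R′_j ∩ Λ′. Extend it by zero on the orthogonal complement of Λ. By Lemma 5, the result is a transfer matrix. ∎

**Example 1.** Real functions on finite frames, with addition and minimization, satisfy the Shafer-Shenoy axioms (Shenoy 1991). They also satisfy (8). On {0, 1}², take f(0,0) = 2, f(1,1) = 0 and f(0,1) = f(1,0) = 3. Let ↓L keep the first coordinate and ↓M the second. The left side of (1) takes the values (15, 0), and the right side takes the values (18, 0). So (1) does not follow from those axioms and the power laws.

## 6. AXIOMATIZATION OF THE LAWS

A *derivation* from a set of laws is a finite sequence of expressions. Each step replaces a subexpression that is a substitution instance of one side of a law by the corresponding instance of the other side. We will find a property of t_n that s_n lacks and that survives every step using fewer than n belief letters.

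Until Theorem 5, all expressions are simple and use only M₁ and M₂. We read the subscript of A modulo 2.

Number the positions of t_n by e = 1, …, 3n. Let position e carry the letter φ_{a(e)} with multiplicity m_e ∈ {6, 2, 1}, and let χ_e be the indicator of its leaves. Put m_{3n+1} = 0, χ_{3n+1} = 0 and c_e = m_e/(m_e + m_{e+1}). Then

Σ_e χ_e = **1**,  D_{a(e)}χ_e = χ_e,  (9)

χ₁ = **1** − A₂**1**,  A_eχ_e = c_e(χ_e + χ_{e+1}).  (10)

Suppose t_n = u is a law. A transfer matrix carries the χ_e to functions χ_e^u on the leaves of u, and these satisfy (9) and (10) by Lemma 5. Equations (10) determine them recursively. So they do not depend on the matrix, and every transfer matrix from u to u′ carries χ_e^u to χ_e^{u′}.

Call u *graded* if t_n = u is a law and every χ_e^u takes only the values 0 and 1. Clearly t_n is graded. But s_n is not, since the proof of Theorem 4 shows that its function χ_{3n} has

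y_n = Γ⁻¹(0, 0, 1) = (−⅓, ⅓, ⅓).

In a graded expression, (9) gives each leaf a unique *level* e at which χ_e equals 1, and the level determines the letter. Call a leaf of a subexpression g *exposed in g* if it lies below no node of g.

**Lemma 6.** Let g be a subexpression of a graded expression u. All leaves exposed in g carry the same letter. Each other leaf of g has the same level in every copy of g in u.

*Proof:* By (10), the leaves of levels e and e + 1 form a union of blocks of j-nodes, where j ≡ e (mod 2). In each such block, a fraction c_e of the leaves has level e. Say that these blocks and their nodes have *index* e. Such a block contains a leaf of level e, and it contains one of level e + 1 if e < 3n.

A leaf of level e ≥ 2 lies in two blocks, of indices e and e − 1. A leaf of level 1 lies in a block of index 1 and is 2-free. Thus every nonempty block has exactly one index, namely its least level.

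*First claim: the nearest node above a leaf of level e has index e.* This is clear for e = 1. For e ≥ 2, let v and v′ be the nodes of the leaf's blocks of indices e and e − 1. The nearest node is one of these two. Suppose v is above v′. Then v is the nearest node with its label above v′. The block of v′ contains a leaf of level e − 1, whose nearest node is v′ by induction on e. That leaf therefore lies in the block of v. This is impossible, since that block contains only levels e and e + 1.

*Second claim: two nodes v and v̄ that have nonempty blocks and head identical subexpressions have the same index.* Use induction on the size of the subexpression. If both indices are 3n, there is nothing to prove. Otherwise, say v has index e < 3n. Its block contains a leaf of level e + 1, whose nearest node w has index e + 1 and lies strictly below v. By induction, the corresponding node w̄ below v̄ has index e + 1. The corresponding leaf thus has level e + 1. Its other block is that of v̄, so v̄ has index e.

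The leaves exposed in one copy of g share their nearest node in u. By the first claim they share their level, and hence their letter. Any other leaf of g has its nearest node inside g, and the two claims show that its level is the same in every copy. ∎

**Lemma 7.** Let u be graded, and let u′ come from u by one application of a simple law λ = ρ with fewer than n belief letters. Then u′ is graded.

*Proof:* Let T be a transfer matrix from λ to ρ, and let the step substitute g_b for the letter ψ_b of the law. By (T1) and (T2), λ and ρ contain the same letters. So each g_b occurs in u.

A leaf in the replaced part of u is a pair (i, k), where i is a leaf of λ carrying some ψ_b and k is a leaf of g_b. Define T̂ to be the identity on the leaves outside that part, and inside it put

(T̂y)(i′, k) = Σ_i T_{i′i} y(i, k),

where i runs over the leaves of λ with the same letter as i′. This matrix satisfies (T1) and (T2).

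To see that T̂R_j ⊆ R′_j, consider a j-node v of u. There are three cases.

- If v lies outside the replaced part, then **1**_v is constant on that part. So T̂**1**_v is the indicator for the same node of u′.
- If v belongs to λ, the inclusion follows from the one for T.
- If v lies in the copy of g_b at i, then T̂**1**_v = Σ_{i′} T_{i′i}**1**_{v(i′)}, where v(i′) is the corresponding node in the copy at i′.

The same reasoning applies to the transpose. So T̂ is a transfer matrix, and χ_e^{u′} = T̂χ_e^u.

There are fewer than n expressions g_b. By Lemma 6, some letter φ_a with a ≤ n is exposed in none of them. Let e be any of the three positions with a(e) = a. Then χ_e^u(i, k) vanishes when k is exposed, and by Lemma 6 it is independent of i otherwise. Since the rows of T sum to one, χ_e^{u′} takes only the values 0 and 1.

It remains to spread this property along each run. We work in u′. Let e and e + 1 be positions in the same run, and put h = χ_e + χ_{e+1}. Here c_e = ½, so (10) and A_e² = A_e give

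A_eχ_e = A_eχ_{e+1} = h/2.

Thus h is constant on each block averaged by A_e and is zero elsewhere. The two positions carry different letters, so χ_e and χ_{e+1} have disjoint supports.

Suppose one of these two functions takes only the values 0 and 1. On a block where h ≠ 0 it has nonzero average, so it equals 1 at some leaf. The other function vanishes there, and hence h = 1 on the block. So h takes only the values 0 and 1. The other function agrees with h on its support, so it does too.

Every run contains φ_a. Therefore all the χ_e^{u′} take only the values 0 and 1. ∎

**Theorem 5.** For n ≥ 2, the law s_n = t_n cannot be derived from the set of all laws with fewer than n belief letters, however many subspace letters they use. Consequently no set of laws with a bounded number of belief letters derives all the laws, or even all the laws in two subspaces.

The permitted laws include all power laws and all identities between labels, since these need only one belief letter.

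*Proof:* Suppose there is a derivation from t_n to s_n. Throughout it, replace every belief letter other than φ₁, …, φ_n by φ₁, and every subspace letter other than M₁ and M₂ by M₁. Carry out the substitutions for subspace letters in the laws used. Each step then applies a law λ = ρ with fewer than n belief letters and with labels in M₁ and M₂.

Each such label is identically equal to one of M₁, M₂, M₁ ∩ M₂ and M₁ + M₂. Form a simple expression u* from u by reducing the labels in this way, replacing ↓(M₁ ∩ M₂) by ↓M₁↓M₂, and erasing ↓(M₁ + M₂).

When N₁ and N₂ are independent lines, W_{u*} = W_u. By Theorem 1 and Lemma 5, λ* = ρ* is therefore a law. The operation * commutes with substitution for belief letters and with replacement of subexpressions, and it fixes s_n and t_n.

We thus obtain a derivation from t_n to s_n by simple laws with fewer than n belief letters. Since t_n is graded, Lemma 7 makes s_n graded, which it is not. ∎

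## REFERENCES

BLONIARZ, P. A., HUNT, H. B., III AND ROSENKRANTZ, D. J. (1984) Algebraic structures with hard equivalence and minimization problems. *Journal of the ACM*, 31, 879-904.

BOOTH, R. I., CARETTE, T. AND COMFORT, C. (2024) Complete equational theories for classical and quantum Gaussian relations. arXiv:2403.10479.

CAUER, W. (1926) Die Verwirklichung von Wechselstromwiderständen vorgeschriebener Frequenzabhängigkeit. *Archiv für Elektrotechnik*, 17, 355-388.

DELL, H., GROHE, M. AND RATTAN, G. (2018) Lovász meets Weisfeiler and Leman. *Proceedings of ICALP 2018*.

DEMPSTER, A. P. (1990) *Normal Belief Functions and the Kalman Filter*. Research Report, Department of Statistics, Harvard University.

EDMONDS, J. (1967) Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B, 241-245.

FOSTER, R. M. (1924) A reactance theorem. *Bell System Technical Journal*, 3, 259-267.

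GROHE, M., RATTAN, G. AND SEPPELT, T. (2022) Homomorphism tensors and linear equations. *Proceedings of ICALP 2022*. arXiv:2111.11313.

HUTCHINSON, G. AND CZÉDLI, G. (1978) A test for identities satisfied in lattices of submodules. *Algebra Universalis*, 8, 269-309.

KOHLAS, J. (2003) *Information Algebras: Generic Structures for Inference*. London: Springer.

LIU, L. (1995) Propagation of Gaussian belief functions. *Pre-proceedings of the Fifth International Workshop on Artificial Intelligence and Statistics*, 324-330.

MILTON, G. W. (2015) Superfunctions and the algebra of subspace collections and their association with rational functions of several complex variables. arXiv:1504.08061.

SCHÜTZENBERGER, M. P. (1961) On the definition of a family of automata. *Information and Control*, 4, 245-270.

SHENOY, P. P. (1991) Valuation-based systems for discrete optimization. *Uncertainty in Artificial Intelligence*, 6. arXiv:1304.1121.

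SHENOY, P. P. AND SHAFER, G. (1990) Axioms for probability and belief-function propagation. *Uncertainty in Artificial Intelligence*, 4, 169-198.

STEIN, D., ZANASI, F., PIEDELEU, R. AND SAMUELSON, R. (2024) Graphical quadratic algebra. arXiv:2403.02284.
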